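# Metric Entropy of the Drift Set and the Accuracy of Randomized Tracking Under Almost Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A point of a Hilbert space moves with increments in a known symmetric convex set $K$ of metric entropy $H(\varepsilon)$. One linear measurement of norm at most one is taken per step. The noise has mean square at most $\sigma^2$ and is fixed before the current test perturbation is drawn, but is otherwise arbitrary. Consider algorithms that, like SPSA, draw their directions independently of the observations. If $\sigma$ is at least the Dudley integral of $K$, their least worst-case root-mean-square error is, within universal constant factors, $\sigma^{2/3}\big(\int_0^\infty H(\varepsilon)^{4/5}\varepsilon^{-3/5}d\varepsilon\big)^{5/6}$. In this regime, adaptive directions gain at most a factor of order $\ln^{1/3}(d+1)$ in dimension $d$. For every $\sigma>0$, bounded error is attainable with nonadaptive directions if and only if the integral converges. For smooth, possibly nonconvex functions satisfying a secant inequality, with a slowly drifting minimum in a bounded region, entropy determines the best time-averaged error up to a factor $\ln(d+1)$.**

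***Index Terms*—Arbitrary noise, metric entropy, minimax bounds, randomized algorithm, SPSA, tracking.**

## I. Introduction

Stochastic approximation goes back to Robbins and Monro [1] and to Kiefer and Wolfowitz [2]. Spall's simultaneous perturbation method (SPSA) [3] needs two measurements per iteration in any dimension. Its random perturbations also suppress noise that has no useful statistical properties [4]. Granichin and Amelina [5] used both features to bound the error of constant step-size SPSA when the minimum point moves by at most $\delta$ per step.

A fixed number of measurements per step does not make the error independent of the dimension. A Euclidean ball can also be a poor description of the drift. In the load balancing simulation of [5], only one of a hundred coordinates changes at each step. This raises a basic question: *which drifts can be followed with one scalar measurement per step, and how accurately?*

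Work on nonstationary optimization usually measures change by a variation budget, a Euclidean speed or a path length [6]–[9]. Recursive compressed sensing treats signals that remain sparse [10]. Nonlinear forecasting is known to improve on linear forecasting for sequences of bounded variation [11]. In static estimation, entropy determines minimax rates in great generality [12], including all bounded convex sets in the Gaussian sequence model [13]. We know of no corresponding result for tracking. Here the parameter can leave every bounded set, errors accumulate on many time scales, and these scales compete for the same measurements.

This paper gives such a result. For linear measurements with nonadaptive directions, one entropy integral decides whether tracking is possible. When noise dominates a single drift step, the integral also gives the optimal error within universal constants. No regularity of the entropy is assumed, and the dimension may be infinite. We also bound the benefit of adaptive directions, and obtain a version for the nonlinear functions of [5], in time average and up to a logarithm.

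Several tools are borrowed. We use Pisier's regular ellipsoids [14] in a halving construction like that of Hardt and Talwar [15]. The filter is modeled on wavelet shrinkage [16], [11]. Lemma 4 uses the entropy extension argument of [17], and Lemma 5 is a dimension-free counterpart of lower bounds such as [18]. The nonlinear algorithm combines one-point gradient estimates [19], Gaussian smoothing [20] and a multiscale expansion of the trajectory, as in [21].

Section II states the problem, and Section III describes the algorithm. Section IV contains the main results, and Section V applies them. Proofs are collected in the Appendix.

## II. Tracking Problem and Assumptions

Let $X$ be a separable real Hilbert space. Let $K\ne\{0\}$ be a bounded closed convex subset with $K=-K$, and put $r(K)=\sup_{u\in K}\|u\|$. The observations are

$$y_t=\langle x_t,\theta_t\rangle+v_t,\qquad \|x_t\|\le1,\qquad t=1,2,\dots \tag{1}$$

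SPSA differences of a squared distance have this form (Section V-A).

An algorithm computes $x_t$ and an estimate $\hat\theta_t$ from $y_1,\dots,y_{t-1}$ and its own random numbers. It has *nonadaptive directions* if $\{x_t\}$ depends on the random numbers alone. The joint law of the directions and the processing of the observations are unrestricted.

We make the following assumptions. The set $K$ and all constants in them are known.

1) The noise satisfies $Ev_t^2\le\sigma^2$, where $\sigma>0$.
2) The drift satisfies $\theta_0=0$ and $\theta_t-\theta_{t-1}\in K$.
3) There is a filtration such that $\theta_t$, $v_t$ and all earlier events are $\mathcal F_{t-1}$-measurable. The random numbers drawn by the algorithm at time $t$ are independent of $\mathcal F_{t-1}$.

Every deterministic noise bounded by $\sigma$ is admissible. Both drift and noise may react to earlier measurements.

We also consider the optimization model

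$$y_t=f_t(x_t)+v_t,\qquad x_t\in\mathbb R^d, \tag{2}$$

with two further assumptions.

4) The function $f_t$ is $\mathcal F_{t-1}$-measurable, its gradient is $M$-Lipschitz, and $\langle\nabla f_t(x),x-\theta_t\rangle\ge\mu\|x-\theta_t\|^2$ for all $x$, where $0<\mu<M$.
5) $\|\theta_t\|\le R$ for some $R>0$, and $f_t(\theta_t)=0$. A nonzero minimum value is counted as part of the noise.

Let $N(K,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ covering $K$, and let $H(\varepsilon)=\ln N(K,\varepsilon)$. For $k\ge0$ put
$$a_k=\inf\{\varepsilon:H(\varepsilon)\le2^k\}.$$
Since $K$ contains segments of length arbitrarily close to $2r(K)$, we have $a_k\le r(K)\le e^{2^k}a_k$.

Below, $c,C$ denote positive universal constants unless stated otherwise, and $\asymp$ means equality within such factors. Splitting the range of $\varepsilon$ at the points $a_k$ gives

$$\begin{aligned}
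J&:=\int_0^\infty H^{4/5}\varepsilon^{-3/5}d\varepsilon\asymp\sum_k(4^ka_k)^{2/5},&
D&:=\int_0^\infty H^{1/2}d\varepsilon\asymp\sum_k2^{k/2}a_k,\\
J_*&:=\int_0^\infty H^{4/3}\varepsilon^{-1/3}d\varepsilon\asymp\sum_k(4^ka_k)^{2/3},&
W&:=\sup_{\varepsilon>0}\varepsilon H(\varepsilon)^2\asymp\sup_k4^ka_k .
\end{aligned}$$

Here $D$ is the Dudley integral. It is finite whenever $J$ is.

## III. Test Perturbation and Estimation Algorithm

The algorithm works in coordinates adapted to $K$.

*Lemma 1:* **If** $J<\infty$, **then** there are linear maps $S_k:X\to\mathbb R^{2^k}$, $k\ge0$, such that $\sum_k\|S_ku\|^2\le\|u\|^2$, with equality on $\operatorname{span}K$, and

$$\ln N(S_kK,\;C_0sa_k)\le C_02^ks^{-3/2}\qquad(s\ge1). \tag{3}$$

The constant $C_0$ is universal.

*Schedule.* Give block $k$ the share

$$\pi_k=\frac{(2^ka_k)^{2/3}}{2\sum_j(2^ja_j)^{2/3}}+\frac{(4^ka_k)^{2/5}}{2\sum_j(4^ja_j)^{2/5}}. \tag{4}$$

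Let $p_k$ be the power of two in $[1/\pi_k,2/\pi_k)$. Since $\sum_k1/p_k\le1$, the blocks can be assigned disjoint residue classes modulo $p_k$, chosen greedily in order of increasing period. At unassigned times take $x_t=0$.

*Parameters of block $k$.* Put
$$n=2^k,\qquad K_k=p_kS_kK,\qquad \alpha=C_0p_ka_k.$$
Let $T$ be the least power of two not smaller than $\max\{C_1n,(n\sigma/\alpha)^{2/3}\}$, where $C_1$ is a sufficiently large universal constant. Put $T_j=2^{-j}T$.

For $1\le j\le\log_2T$, apply (3) with $s=2^{4j/5}$. It gives a net $\mathcal N_j\ni0$ for $T_jK_k$ with

$$\text{radius }\rho_j=2^{-j/5}T\alpha,\qquad \ln|\mathcal N_j|\le2C_0n2^{-6j/5}. \tag{5}$$

Here a one-point net is replaced by $\{0\}$, using symmetry, and $0$ is added to any larger net. Let $\Pi_j$ be a nearest-point map onto $\mathcal N_j$.

*Recursion.* Let $t_1<t_2<\dots$ be the times of the block. Let $\Delta_i$ be independent and uniform on the unit sphere of $\mathbb R^n$. Set $Z_i=0$ for $i\le0$. At step $i$, denote the mean of $Z_{i-T_j},\dots,Z_{i-1}$ by $\bar Z_j$, and compute

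$$\begin{cases}
\hat\vartheta_i=\bar Z_0+\sum_{j=1}^{\log_2T}\Pi_j(\bar Z_j-\bar Z_{j-1}),\\
x_{t_i}=S_k^*\Delta_i,\\
Z_i=\hat\vartheta_i+n\Delta_i\big(y_{t_i}-\langle\Delta_i,\hat\vartheta_i\rangle\big).
\end{cases} \tag{6}$$

The output is $\hat\theta_t=\sum_kS_k^*\hat\vartheta^{(k)}$, where $\hat\vartheta^{(k)}$ is the estimate of block $k$ for its first time $t_i\ge t$. Only finitely many terms are nonzero.

The last line of (6) is an SPSA step. The first line corrects a long average by increments on shorter time scales, each rounded to a net of the displacements possible on that scale.

## IV. Upper and Lower Bounds of Residuals

*Definition:* The *residual* of an algorithm in model (1) is the supremum of $(E\|\hat\theta_t-\theta_t\|^2)^{1/2}$ over all $t$ and all drifts and noises satisfying Assumptions 1–3. Let $L$ be the infimum of the residual over all algorithms, and $L_0$ its infimum over algorithms with nonadaptive directions.

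*Theorem 1:* **If** Assumptions 1–3 hold in model (1), **then**

$$c\,\sigma^{2/3}J^{5/6}\le L_0\le C(\sigma+D)^{2/3}J^{5/6}. \tag{7}$$

When $J<\infty$, algorithm (6) satisfies the upper bound. In particular, $L_0<\infty$ if and only if $J<\infty$, and $L_0\asymp\sigma^{2/3}J^{5/6}$ whenever $\sigma\ge D$.

*Theorem 2:* **If** Assumptions 1–3 hold in model (1), **then** $L\ge c\,\sigma^{2/3}J_*^{1/2}$. If, in addition, $\dim X=d<\infty$ and $\sigma\ge D$, then

$$L\le L_0\le C\ln^{1/3}(d+1)\,L. \tag{8}$$

For model (2), let $L_{\rm av}$ be the infimum over all algorithms of the worst-case value of
$$\limsup_{N\to\infty}\Big(\frac1N\sum_{t\le N}E\|\hat\theta_t-\theta_t\|^2\Big)^{1/2}.$$

*Theorem 3:* **If** Assumptions 1–5 hold in model (2) with drift set $\delta K\subset\mathbb R^d$, and $0<\delta\le\delta_0(d,K,R,\sigma,\mu,M)$, **then**

$$c\,(\sigma^2\delta W)^{1/5}\le L_{\rm av}\le C\ln(d+1)\,(\sigma^2\delta W)^{1/5}. \tag{9}$$

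Here $W$ is computed for $K$, and $c,C$ depend only on $\mu$ and $M$.

The proofs are given in the Appendix.

*Remarks:* Replacing $K$ by $\delta K$ multiplies $D$ by $\delta$. For a fixed noise level, the condition $\sigma\ge D$ therefore holds for all sufficiently slow drifts of a given shape with $J<\infty$.

The lower bounds use Gaussian noise and drifts independent of the algorithm's random numbers. They hold at arbitrarily late times, so they do not describe a transient.

Randomization is necessary for bounded error when $\operatorname{span}K$ is infinite-dimensional. Run a deterministic algorithm on zero observations. Let $\theta_t$ move slowly along a straight line to a uniformly distributed point of a sphere of radius $\sigma\sqrt d$ in a $d$-dimensional subspace of $\operatorname{span}K$. The noise $v_t=-\langle x_t,\theta_t\rangle$ is admissible and keeps all observations zero. The residual is thus at least $\sigma\sqrt d$, for every $d$.

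## V. Applications

### A. Moving Point

Consider the example $y_t=\|x_t-\theta_t\|^2+v_t$ of [5], with increments in $K$. Suppose that $E(v_{2i}-v_{2i-1})^2\le c_v^2$, and that both positions and both noises of a pair are fixed before its direction $x$ is drawn.

The midpoints $\zeta_i=(\theta_{2i-1}+\theta_{2i})/2$ have increments in $2K$. Measurements at $\hat\zeta_i-\beta x$ and $\hat\zeta_i+\beta x$ give

$$\langle x,\hat\zeta_i\rangle-\frac{y_{2i}-y_{2i-1}}{4\beta}
=\langle x,\zeta_i\rangle-\frac{v_{2i}-v_{2i-1}+2\langle\theta_{2i}-\theta_{2i-1},\zeta_i-\hat\zeta_i\rangle}{4\beta}.$$

This is model (1). Let $\bar L$ be the upper bound in (7) for the set $2K$ and $\sigma=c_v/(2\beta)$. If $2r(K)\bar L\le c_v$, induction on $i$ shows that Assumption 1 holds and that the midpoints are tracked with residual at most $\bar L$.

### B. Drifting Field

Let $X=L_2([0,1]^\nu)$, and let $K$ be a ball in the $L_2$-Sobolev space of smoothness $s>0$. Then $H(\varepsilon)$ has order $\varepsilon^{-\nu/s}$ as $\varepsilon\to0$ [22]. Each of $J$ and $J_*$ is finite exactly when $s>2\nu$.

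Hence, in model (1), *some algorithm tracks the field with bounded error if and only if $s>2\nu$*. Adaptive directions do not change this threshold.

### C. Drift of One Coordinate at a Time

The drift in the load balancing simulation of [5] lies in $K=\{u\in\mathbb R^d:\|u\|_1\le\delta\}$. Consider this set in model (1), with $\sigma\ge\delta$.

By [23], $a_k\asymp\delta\min\{1,\,2^{-k}\ln(1+d2^{-k})\}^{1/2}$ for $2^k\le d$. For larger $k$, $a_k\asymp\delta d^{-1/2}e^{-2^k/d}$. The sums in $J$, $J_*$ and (15) below are dominated by the terms with $2^k\asymp d$. Theorem 2 and (15) yield

$$L\asymp L_0\asymp d^{1/2}(\sigma^2\delta)^{1/3}.$$

Every estimate that is affine in the observations and uses nonadaptive directions has residual at least $c\,d^{2/3}(\sigma^2\delta)^{1/3}$. This includes SPSA with any prescribed matrix gains.

To prove this, take independent $N(0,\sigma^2)$ noise and $\theta_t=tu$, where $u$ is uniform on the vertices of $K$. The risk of an affine estimate depends on the law of $u$ only through its mean and covariance. It is therefore at least the Bayes risk for $u\sim N(0,\delta^2I/d)$. At time $T$ that risk is
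$$T^2E\operatorname{tr}\Big(d\delta^{-2}I+\sigma^{-2}\sum_{t<T}t^2x_tx_t^{\top}\Big)^{-1}\ge\frac{T^2d^2}{d^2\delta^{-2}+T^3\sigma^{-2}}.$$
Taking $T=\lfloor(d\sigma/\delta)^{2/3}\rfloor$ proves the claim.

In model (2), $W\asymp d^{3/2}$ for the unit $\ell_1$ ball and $W\asymp d^2$ for the unit Euclidean ball. The dimension factors in (9) are $d^{3/10}$ and $d^{2/5}$, respectively.

## VI. Conclusion

The entropy of the drift set governs what can be tracked with one measurement per step. For linear measurements with nonadaptive directions, it gives an exact finiteness criterion and, when $\sigma\ge D$, the optimal error within universal constants.

We have not determined the optimal order for general $K$ when $\sigma<D$, or whether the logarithms in (8) and (9) are needed. The algorithms use nets and ellipsoids that may be expensive to compute, and no claim of computational efficiency is made.

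## Appendix

Write $\Gamma$ for a standard Gaussian vector and $w(Q)=E\sup_{u\in Q}\langle\Gamma,u\rangle$. We use two known facts about a symmetric convex compact set $Q\subset\mathbb R^n$. If $Q$ has empty interior, they are applied in its span.

**(P1)** There is a centered ellipsoid $\mathcal E$ such that $Q$ is covered by at most $\exp(Cns^{-3/2})$ translates of $s\mathcal E$ for every $s\ge1$, and $\mathcal E$ is covered by at most $e^{Cn}$ translates of $Q$. This is Pisier's theorem [14, Ch. 7].

**(P2)** There is a representation $Q=\Lambda Q'$, with $\Lambda$ symmetric positive semidefinite, such that $w(Q')\le C\sqrt n\ln(n+1)$ and the image $\mathcal E$ of the unit ball under $\Lambda$ is covered by at most $e^{Cn}$ translates of $Q$. This is the $MM^*$ estimate combined with the dual Sudakov inequality [24, Chs. 4 and 6].

The *volume radius* of a set in $\mathbb R^n$ is the radius of a ball of the same volume.

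### A. Adapted Coordinates

*Lemma 2:* **If** $\dim X=2^{m+1}-1$, **then** there is an orthogonal decomposition $X=X_0\oplus\dots\oplus X_m$ with $\dim X_k=2^k$ whose projections $P_k$ satisfy (3). The volume radii $b_k$ of $P_kK$ in $X_k$ satisfy $b_k\le ea_k$ and

$$\sum_{k\le m}(4^kb_k)^\gamma\asymp\sum_{k\ge0}(4^ka_k)^\gamma\quad\Big(\gamma=\frac25,\frac23\Big),\qquad \max_{k\le m}4^kb_k\asymp W. \tag{10}$$

*Proof:* Put $E_m=X$. For $k=m,\dots,1$, apply (P1) to the projection of $K$ onto $E_k$, obtaining $\mathcal E_k$. Let $X_k$ be spanned by its $2^k$ shortest axes and $E_{k-1}$ by the other $2^k-1$ axes. Let $\lambda_k$ be the largest semiaxis in $X_k$. Finally, put $X_0=E_0$ and $\lambda_0=b_0$. Projecting the covers from (P1) gives

$$\ln N(P_kK,s\lambda_k)\le C2^ks^{-3/2}\qquad(s\ge1). \tag{11}$$

For $k\ge1$, the ellipsoid $\mathcal E_k$ contains the ball of radius $\lambda_k$ in $X_{k-1}$. That ball is therefore covered by $\exp(C2^k)$ translates of $P_{k-1}K$. Comparing volumes gives $\lambda_k\le Cb_{k-1}$. Projecting a cover of $K$ by at most $\exp(2^k)$ balls gives $b_k\le ea_k$ and $b_{k-1}\le e^2a_k$. Thus $\lambda_k\le Ca_k$, which proves (3).

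It remains to bound the $a_k$ in terms of the $b_k$. Fix $k\ge0$ and cover each block.

- For $j>k$, use radius $2^{j-k}\lambda_j$. By (11), the logarithm of the number of balls is at most $C2^k2^{-(j-k)/2}$.
- For $j\le k$, use radius $8^{j-k}\lambda_j$. Subdividing the cover with $s=1$ gives a logarithm at most $C2^j(1+k-j)$.

These logarithms sum to at most $2^{k+k_0}$ for a universal integer $k_0$. The product cover gives
$$4^ka_{k+k_0}\le\sum_{j\le m}2^{-|j-k|}4^j\lambda_j .$$
Also $a_k\le r(K)\le Ca_{k_0}$ for $k<k_0$. Take the supremum over $k$, or raise to the power $\gamma\le1$ and sum. Since $\lambda_0=b_0$ and $\lambda_j\le Cb_{j-1}$, we obtain (10). ∎

A symmetric set covered by one ball lies in the centered ball of the same radius. Choosing $s$ so that the right side of (3) is below $\ln2$ therefore gives

$$r(S_kK)\le C2^{2k/3}a_k. \tag{12}$$

*Proof of Lemma 1:* Embed $X$ in $\ell_2$. Apply Lemma 2 to the projection of $K$ onto the first $2^{m+1}-1$ coordinates. Projection does not increase $a_k$, so this gives maps $S_k^{(m)}$ satisfying (3) and (12).

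Along a diagonal subsequence, all rows of these maps converge weakly. Hence $S_k^{(m)}u\to S_ku$ for every $u$ and $k$. The covers in (3) pass to the limit because their centers can be taken in a bounded subset of $\mathbb R^{2^k}$.

Fatou's lemma gives $\sum_k\|S_ku\|^2\le\|u\|^2$. The bounds (12) are square summable when $J<\infty$. Dominated convergence therefore gives equality on $K$, and homogeneity extends it to $\operatorname{span}K$. ∎

### B. Upper Bound in Theorem 1

*Lemma 3:* Let $\Phi:\mathbb R^n\to\mathbb R$ be convex, with Lipschitz gradient and $\operatorname{tr}\nabla^2\Phi\le A$ almost everywhere. **If** $U$ is uniform on the unit sphere of a subspace of dimension at least $n/2$, **then** for all $z$ and real $b$,
$$E\Phi(z+bU)\le\Phi(z)+2Ab^2/n.$$

*Proof:* Realize $U$ as the direction of the projection of $\Gamma$ onto the subspace. Then $E[\Gamma\mid U]=\kappa U$, where the mean length $\kappa$ of that projection satisfies $\kappa^2\ge n/4$. By Jensen's inequality and the heat equation,
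$$E\Phi(z+bU)\le E\Phi(z+b\Gamma/\kappa)\le\Phi(z)+Ab^2/(2\kappa^2).\qquad∎$$

*Noise in one block.* Put $\vartheta_i=S_k\theta_{t_i}$ and $e_i=\vartheta_i-\hat\vartheta_i$, with both equal to zero for $i\le0$. Then $\vartheta_i-\vartheta_{i-1}\in K_k$. For $i\ge1$,
$$\xi_i:=Z_i-\vartheta_i=n\Delta_ir_i-e_i,\qquad r_i=\langle\Delta_i,e_i\rangle+v_{t_i}.$$
For $i\le0$ put $\xi_i=0$.

Fix $i$ and let $V=\max_{l<i}E\|e_l\|^2+n\sigma^2$. By Assumption 3, the $\xi_l$ are martingale differences. For $l<i$ they satisfy $nEr_l^2\le V$ and $E\|\xi_l\|^2\le nV$.

We claim that, for every finite nonempty set $\mathcal U$ of unit vectors and deterministic weights $c_l$,

$$E\max_{u\in\mathcal U}\Big\langle u,\sum_{l<i}c_l\xi_l\Big\rangle^2\le C(1+\ln|\mathcal U|)\,V\sum_lc_l^2. \tag{13}$$

Let $o_l$ be the direction of $e_l$, or a fixed unit vector if $e_l=0$. Write $\Delta_l=\gamma_lo_l+\Delta_l^\perp$ and split
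$$\xi_l=nr_l\Delta_l^\perp+(n\gamma_lr_l-\|e_l\|)o_l.$$
The second terms are martingale differences. Their mean squares are at most $3V$, since $E\gamma_l^2=1/n$ and $E\gamma_l^4\le3/n^2$. Their weighted sum therefore obeys (13) even in norm.

The first terms vanish if $n=1$. For $n\ge2$, take $q=2+\ln|\mathcal U|$ and
$$\Phi(z)=\Big(\sum_{u\in\mathcal U}|\langle u,z\rangle|^q\Big)^{2/q}\ge\max_{u\in\mathcal U}\langle u,z\rangle^2.$$
Differentiation and Hölder's inequality give
$$\operatorname{tr}\nabla^2\Phi\le2(q-1)\Phi^{1-q/2}\sum_u|\langle u,z\rangle|^{q-2}\le2(q-1)|\mathcal U|^{2/q}\le2e^2q.$$
Conditionally on $\mathcal F_{t_l-1}$ and $\gamma_l$, the number $r_l$ is fixed, and $\Delta_l^\perp$ is uniform on a sphere of radius at most one in $o_l^\perp$. By Lemma 3, adding the $l$-th term increases $E\Phi$ by at most $Cqc_l^2nEr_l^2\le Cqc_l^2V$. This proves (13).

*Error in one block.* Define $\bar\vartheta_j$ and $\bar\xi_j$ in the same way as $\bar Z_j$. Convexity of $K_k$ gives $d_j:=\bar\vartheta_j-\bar\vartheta_{j-1}\in T_jK_k$, and
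$$\vartheta_{i-1}=\bar\vartheta_0+\sum_{j\ge1}d_j.$$

Let $d_j^*\in\mathcal N_j$ be within $\rho_j$ of $d_j$, and put $\hat d_j=\Pi_j(\bar Z_j-\bar Z_{j-1})$. The nearest-point property gives
$$\|\hat d_j-d_j^*\|^2\le2\langle\bar Z_j-\bar Z_{j-1}-d_j^*,\;\hat d_j-d_j^*\rangle.$$
Let $\mathcal U_j$ consist of the normalized differences of distinct points of $\mathcal N_j$. Then
$$\|\hat d_j-d_j\|\le3\rho_j+2\max_{u\in\mathcal U_j}|\langle u,\bar\xi_j-\bar\xi_{j-1}\rangle|.$$

The last term is absent if $|\mathcal N_j|=1$. Otherwise $1+\ln|\mathcal U_j|\le C\ln|\mathcal N_j|$, so (5) and (13) bound its mean square by $C2^{-j/5}nV/T$.

Also $E\|\bar\xi_0\|^2\le nV/T$. By (12), $\|\vartheta_i-\vartheta_{i-1}\|\le r(K_k)\le Cn\alpha$. Summing the two geometric series gives
$$(E\|e_i\|^2)^{1/2}\le CT\alpha+\frac{Cn\sigma}{\sqrt T}+C\sqrt{\frac nT}\,\max_{l<i}(E\|e_l\|^2)^{1/2}.$$
Choose $C_1$ so that the last coefficient is at most $1/2$. Induction on $i$ and the definition of $T$ give

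$$\sup_i(E\|e_i\|^2)^{1/2}\le C\big(n\alpha+(n^2\sigma^2\alpha)^{1/3}\big). \tag{14}$$

Between the times of the block, the error changes by at most $r(K_k)\le Cn\alpha$.

*Sum over blocks.* The map $S=(S_k)_k$ is a contraction and is isometric on $\operatorname{span}K$. Hence $S^*S\theta_t=\theta_t$, and
$$E\|\hat\theta_t-\theta_t\|^2\le C\sum_k\Big[(2^ka_k/\pi_k)^2+\sigma^{4/3}(4^ka_k/\pi_k)^{2/3}\Big].$$
Substituting (4), we obtain

$$L_0\le C\Big(\sum_k(2^ka_k)^{2/3}\Big)^{3/2}+C\sigma^{2/3}J^{5/6}. \tag{15}$$

Finally, $(2^ka_k)^{2/3}=(4^ka_k)^{2/9}(2^{k/2}a_k)^{4/9}$. By Hölder's inequality, the first term of (15) is at most $CJ^{5/6}D^{2/3}$. ∎

### C. Lower Bounds in Theorems 1 and 2

It suffices to treat finite-dimensional sets. If $\varepsilon<a_k$, then $K$ contains an $\varepsilon$-separated set of more than $\exp(2^k)$ points. Thus the symmetric convex hull of a suitable finite subset preserves any finite collection of the $a_k$ within a factor three.

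Project the directions and estimates onto the span of this hull. Then add zero coordinates to reach the next dimension of the form $2^{m+1}-1$, and apply Lemma 2.

Call $k\le m$ *good* if $b_k\ge c_0a_k$. By (10), for a sufficiently small universal $c_0$, the other indices contribute at most half of $\sum_k(4^kb_k)^\gamma$. Therefore

$$\sum_{k\text{ good}}(4^ka_k)^\gamma\ge c\sum_{k\ge0}(4^ka_k)^\gamma\qquad\Big(\gamma=\frac25,\frac23\Big). \tag{16}$$

After decreasing $c_0$ if necessary, an index maximizing $4^kb_k$ is good and satisfies $4^ka_k\asymp W$.

*Lemma 4:* **If** $k$ is good and $F$ is a subspace of dimension at most $2^{k-1}$, **then** there is a finite set $U_k\subset K\cap F^\perp$ such that

- $\|u\|\le a_k$ for $u\in U_k$;
- $\ln|U_k|\ge4\cdot2^k$;
- $\|P_k(u-u')\|\ge\eta a_k$ for distinct $u,u'\in U_k$.

Here $\eta>0$ is universal.

*Proof:* Put $n=2^k$, $a=a_k$ and $K'=\{u\in K:\|u\|\le a\}$. The part of $K$ inside any ball of radius $a$ lies in a translate of $2K'$. Hence $P_kK'$ has volume radius at least $b_k/(2e)\ge ca$.

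Let $P_F$ be the projection onto $F$, and let $0<\eta\le1$. The set $P_FK'$ is covered by at most $(3/\eta)^{n/2}$ translates of $\eta P_FK'$ with centers $P_Fz_i$, where $z_i\in K'$. Consequently,
$$K'\subset\bigcup_i\big(z_i+\eta K'+3(K'\cap F^\perp)\big).$$

Take $U_k\subset K'\cap F^\perp$ maximal with the required separation. Then $P_kK'$ is covered by at most $(3/\eta)^{n/2}|U_k|$ balls of radius $4\eta a$. Comparing volumes gives $|U_k|\ge(c/\sqrt\eta)^n$. Choose $\eta$ small enough. ∎

*Lemma 5:* Let $u$ be random with $\|u\|\le A$. Let $Y_t=\langle z_t,u\rangle+v_t$, $t\le T$, with independent $N(0,\sigma^2)$ noise. **If** $\|z_t\|\le1$ and $z_t$ is determined by earlier observations and independent random numbers, **then** the mutual information between $u$ and the data is at most $A\sqrt T/\sigma$.

*Proof:* For $0<h\le1$, define $\hat u_1=0$ and $\hat u_{t+1}=\hat u_t+hz_t(Y_t-\langle z_t,\hat u_t\rangle)$. Put $s_t=E\langle z_t,u-\hat u_t\rangle^2$. Then
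$$E\|\hat u_{t+1}-u\|^2\le E\|\hat u_t-u\|^2-hs_t+h^2\sigma^2,$$
so $\sum_ts_t\le A^2/h+hT\sigma^2$.

By the chain rule and the Gaussian bound on entropy, the information is at most
$$\frac12\sum_t\ln(1+s_t/\sigma^2)\le\frac T2\ln(1+b^2/h+h),\qquad b=\frac A{\sigma\sqrt T}.$$
For $h=\min\{1,b\}$ this is at most $T\ln(1+b)\le Tb$. ∎

*Time scales.* Fix an algorithm with residual $\bar L$. We will choose a positive nonincreasing sequence $q_k$ and put
$$\tau_k=\big(2^k\sigma^2/(q_ka_k^2)\big)^{1/3},\qquad k\le m.$$
Then $\tau_{k+1}\ge2^{1/3}\tau_k$. In both cases below $q_k\ge4^{-k}$, so an integer $N\ge\max_k\tau_k$ can be fixed in advance.

*Case (a): arbitrary directions.* Take $q_k=2^{-k}$ and $F=\{0\}$ in Lemma 4.

*Case (b): nonadaptive directions.* Let $\omega_1\ge\omega_2\ge\dots$ be the eigenvalues of
$$Q=\frac1{2N}\sum_{t\le2N}Ex_tx_t^\top.$$
Take $q_k=\omega_{\lfloor2^{k-1}\rfloor+1}+4^{-k}$. In Lemma 4, let $F$ be spanned by the first $\lfloor2^{k-1}\rfloor$ eigenvectors. Then $\langle Qu,u\rangle\le q_ka_k^2$ on $U_k$. Monotonicity of the eigenvalues and $\operatorname{tr}Q\le1$ give

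$$\sum_k2^kq_k\le C. \tag{17}$$

*The drift.* Fix $t_*\in\{N+1,\dots,2N\}$. For every good $k$ with $\tau_k\ge10$, draw $u_k$ independently and uniformly from $U_k$. Set
$$\theta_t-\theta_{t-1}=u_k\quad\text{when}\quad t_*-t+1\in(0.8\tau_k,\tau_k].$$
All other increments are zero. These intervals are disjoint because $2^{-1/3}<0.8$, so the drift is admissible. The $k$-th interval contains between $\tau_k/10$ and $\tau_k$ integers. Take independent $N(0,\sigma^2)$ noise.

*Information.* Let $I_k$ be the mutual information between $u_k$ and the data before $t_*$, conditionally on all other $u_j$. Fewer than $\tau_k$ observations involve $u_k$. In each of them, $\langle x_t,u_k\rangle$ has a known coefficient of size at most $\tau_k$.

In case (a), Lemma 5 gives $I_k\le\tau_k^{3/2}a_k/\sigma=2^k$.

In case (b), the Gaussian divergence formula gives
$$I_k\le\frac{\tau_k^2}{2\sigma^2}\sum_{t_*-\tau_k<t<t_*}E\langle x_t,u_k\rangle^2.$$
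Here $x_t$ is independent of $u_k$, and its law does not depend on $t_*$. The average of $I_k$ over $t_*$ is therefore at most $\tau_k^3q_ka_k^2/\sigma^2=2^k$.

*Error.* By Fano's inequality, every decoder of $u_k$ fails with average probability at least $1/2$, even if it knows the other $u_j$. Apply this to nearest-point decoding from $P_k\hat\theta_{t_*}$. The average over $t_*$ of $E\|P_k(\hat\theta_{t_*}-\theta_{t_*})\|^2$ is then at least $c\tau_k^2a_k^2$. These bounds add because the subspaces $X_k$ are orthogonal.

The indices with $\tau_k<10$ satisfy $\sum\tau_k^2a_k^2\le Cr(K)^2$, since the $\tau_k$ grow geometrically. A single increment with a random sign shows that $\bar L\ge r(K)$. Consequently,

$$\bar L^2\ge c\sum_{k\text{ good}}\tau_k^2a_k^2=c\,\sigma^{4/3}\sum_{k\text{ good}}\Big(\frac{4^ka_k}{2^kq_k}\Big)^{2/3}. \tag{18}$$

In case (a), (16) and (18) give $\bar L^2\ge c\sigma^{4/3}J_*$.

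In case (b), Hölder's inequality gives
$$\sum_{k\text{ good}}(4^ka_k)^{2/5}\le\Big(\sum_{k\text{ good}}\Big(\frac{4^ka_k}{2^kq_k}\Big)^{2/3}\Big)^{3/5}\Big(\sum_k2^kq_k\Big)^{2/5}.$$
Together with (16)–(18), this yields $\bar L^2\ge c\sigma^{4/3}J^{5/3}$ and completes the proof of Theorem 1.

In finite dimension, (10) and Hölder's inequality give $J\le C(m+1)^{2/5}J_*^{3/5}$, where $m+1\le C\ln(d+1)$. This proves (8) and completes the proof of Theorem 2. ∎

### D. Proof of Theorem 3

In this part, constants may depend on $\mu$ and $M$.

*Lower bound.* Take a good $k$ with $4^ka_k\asymp W$, and take $U_k$ from Lemma 4 with $F=\{0\}$. Divide time into periods of length $3T$. In each period draw a new uniform $u\in U_k$. Move from zero with velocity $\delta u$ for $T$ steps, rest for $T$ steps, and return. Thus $\|\theta_t\|\le A:=T\delta a_k$.

Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\lambda=(\mu+M)/2$, $\rho=C_2A$ and
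$$f_t(x)=\frac\lambda2\big(\|x\|^2+\|\theta_t\|^2\big)-\lambda\langle\theta_t,x\rangle\chi(\|x\|/\rho).$$
We have $\|\nabla^2f_t-\lambda I\|\le C\lambda/C_2$. For large $C_2$, the Hessian lies between $\mu I$ and $MI$, and $f_t(x)=\lambda\|x-\theta_t\|^2/2$ near $\theta_t$.

Let $v_t$ be independent $N(0,\sigma^2/4)$ noise minus $\lambda\|\theta_t\|^2/2$. Assumptions 1–5 hold if $A\le R$ and $\lambda A^2\le\sigma$.

Subtract the known term $\lambda\|x_t\|^2/2$ from $y_t$ and divide by $2\lambda\rho$. This gives model (1) with Gaussian noise of standard deviation $\sigma/(4\lambda\rho)$. By Lemma 5, the first $2T$ observations of a period carry information at most $CA^2\sqrt T/\sigma$ about $u$. This is at most $2^k$ for
$$T=\big\lfloor\big(c\,2^k\sigma/(\delta a_k)^2\big)^{2/5}\big\rfloor .$$

For small $\delta$ we have $A\asymp(\sigma^2\delta W)^{1/5}$, and both restrictions on $A$ hold. Fano's inequality gives mean-square error at least $cA^2$ throughout the middle third of every period. This proves the lower bound.

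*Coordinates for the upper bound.* Increase the dimension to the next number $2^{m+1}-1$, adding to $f_t$ the known term $\mu\|x'\|^2/2$ in the new coordinates $x'$. Put $\ell=m+1$.

Repeat the splitting in Lemma 2 with the ellipsoids of (P2). The proof of $\lambda_k\le Ca_k$ used only the cover of the ellipsoid by translates of the set, so it still applies. A linear map of norm $\lambda_k$ multiplies Gaussian width by at most $\lambda_k$. Hence

$$w_k:=w(P_kK)\le C\ell\,2^{k/2}a_k. \tag{19}$$

*Gradient estimates.* Put $\beta=(\ell^2\sigma^2\delta W)^{1/5}$. At time $t$, choose $k$ uniformly from $\{0,\dots,m\}$ and $\Delta$ uniformly from the unit sphere of $X_k$. Measure at $x_t=\hat\theta_t+\beta\Delta$ and set
$$g_t=\ell2^ky_t\Delta/\beta.$$

Write $e_t=\hat\theta_t-\theta_t$. By the divergence theorem, $E[P_kg_t\mid\mathcal F_{t-1}]$ is the mean of $P_k\nabla f_t$ over the ball of radius $\beta$ centered at $\hat\theta_t$ in $\hat\theta_t+X_k$. The total bias is therefore at most $M\beta\sqrt\ell$. Assumption 4 gives

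$$E\langle g_t,e_t\rangle\ge\tfrac34\mu E\|e_t\|^2-\ell M^2\beta^2/\mu. \tag{20}$$

Also $|y_t|\le Y_t:=|v_t|+M(\|e_t\|+\beta)^2/2$, and $Y_t$ is $\mathcal F_{t-1}$-measurable.

*Estimates in block $k$.* Put $n=2^k$, and let $T$ be the least power of two not smaller than $\ell n^2\sigma^2\beta^{-4}$. For small $\delta$, it is at most twice this number. Divide time into epochs of length $T$, and each epoch into dyadic intervals of lengths $T_j=2^{-j}T$, $0\le j\le\log_2T$. Take $\theta_t=\hat\theta_t=0$ for $t\le0$. Define
$$P_k\hat\theta_t=z_t+\sum_j\hat u_{j,t}$$
by the following two rules.

- At the start of an epoch, $z_t$ is the preceding epoch's mean of $P_k\hat\theta$, projected onto the ball of radius $R$. Within the epoch, $z_{t+1}$ is the projection of $z_t-P_kg_t/(\mu T)$ onto that ball.
- Put $\hat u_{j,t}=\delta T_j\nabla\Psi_j(-G_{j,t})$. Here $G_{j,t}$ is the sum of the earlier $P_kg_s$ in the current interval of length $T_j$, and
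$$\Psi_j(z)=E\sup_{u\in P_kK}\langle z+\kappa_j\Gamma,u\rangle,\qquad \kappa_j=\sigma\sqrt{\ell nT_j}/\beta.$$

The true point has a matching expansion $P_k\theta_t=\bar\theta+\sum_ju_{j,t}$. Let $\bar\theta$ be the preceding epoch's mean of $P_k\theta$, and let $s_j$ be the first time in the current interval of length $T_j$. Take
$$u_{0,t}=P_k\theta_{s_0}-\bar\theta,\qquad u_{j,t}=P_k(\theta_{s_j}-\theta_{s_{j-1}})\quad(j\ge1).$$
Each $u_{j,t}$ lies in $\delta T_jP_kK$ and is constant on its interval.

*The term $z_t$.* Expand $\|z_{t+1}-\bar\theta\|^2$ and sum over an epoch. Applying Jensen's inequality to the initial distance gives

$$\sum_{\rm epoch}E\langle P_kg_t,z_t-\bar\theta\rangle\le\frac\mu2\sum_{\text{preceding epoch}}E\|P_ke_t\|^2+\sum_{\rm epoch}\frac{\ell n^2EY_t^2}{2\mu T\beta^2}. \tag{21}$$

Each term of the last sum is at most $C\beta^2EY_t^2/\sigma^2$.

*The terms $\hat u_{j,t}$.* The function $\Psi_j$ is smooth and convex, and it dominates the support function of $P_kK$. Its gradient lies in $P_kK$, and $\Psi_j(0)=\kappa_jw_k$. Gaussian integration by parts gives $\operatorname{tr}\nabla^2\Psi_j\le w_k/\kappa_j$. Put
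$$B_t(\zeta)=\Psi_j(-G_{j,t}+\zeta)-\Psi_j(-G_{j,t})-\langle\nabla\Psi_j(-G_{j,t}),\zeta\rangle.$$
Telescoping $\Psi_j$ over an interval of length $T_j$ gives
$$\sum_t\langle P_kg_t,\hat u_{j,t}-u_{j,t}\rangle\le\delta T_j\Big(\kappa_jw_k+\sum_tB_t(-P_kg_t)\Big).$$

The function $B_t$ is convex and nonnegative, and $B_t(0)=0$. Block $k$ is chosen with probability $1/\ell$. In that event,
$$B_t(-P_kg_t)\le B_t(b\Delta)+B_t(-b\Delta),\qquad b=\ell nY_t/\beta.$$
Lemma 3 therefore gives $EB_t(-P_kg_t)\le4w_k\ell nEY_t^2/(\kappa_j\beta^2)$.

Sum over $j$ and use (19). The contribution per time step is at most

$$C\delta w_k\sqrt{\ell nT}\,\frac\sigma\beta\Big(1+\frac{EY_t^2}{\sigma^2}\Big)\le C\frac{\ell^2\sigma^2\delta W}{\beta^3}\Big(1+\frac{EY_t^2}{\sigma^2}\Big)=C\beta^2\Big(1+\frac{EY_t^2}{\sigma^2}\Big). \tag{22}$$

*Conclusion.* Take a horizon divisible by all epoch lengths. Let $\overline{e^2}$ and $\overline{Y^2}$ be the time averages of $E\|e_t\|^2$ and $EY_t^2$. Sum (21) and (22) over the blocks and compare with (20). This gives
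$$\tfrac14\mu\,\overline{e^2}\le C\ell\beta^2\big(1+\overline{Y^2}/\sigma^2\big).$$

In every block, $\|z_t\|\le R$ and $\sum_j\|\hat u_{j,t}\|\le2\delta Tr(K)$. The latter bound tends to zero with $\delta$. Thus $\|e_t\|$ is bounded uniformly in $t$ and in small $\delta$, and
$$\overline{Y^2}\le2\sigma^2+C'\big(\beta^2+\overline{e^2}\big),$$
where $C'$ does not depend on $\delta$ or the horizon.

Since $\beta\to0$ as $\delta\to0$, the terms containing $C'$ can be absorbed for $\delta\le\delta_0$. We obtain
$$\overline{e^2}\le C\ell\beta^2=C\ell^{9/5}(\sigma^2\delta W)^{2/5}.$$
Incomplete epochs do not affect the limit because the errors are bounded. As $\ell\le C\ln(d+1)$, the upper bound in (9) follows. ∎

## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, pp. 400–407, 1951.

[2] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, pp. 462–466, 1952.

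[3] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, no. 3, pp. 332–341, 1992.

[4] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Autom. Control*, vol. 49, no. 10, pp. 1830–1835, 2004.

[5] O. Granichin and N. Amelina, "Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances," *IEEE Trans. Autom. Control*, vol. 60, no. 6, pp. 1653–1658, 2015.

[6] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, vol. 63, no. 5, 2015.

[7] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356.

[8] A. I. Maass, C. Manzie, D. Nešić, J. H. Manton, and I. Shames, "Tracking and regret bounds for online zeroth-order Euclidean and Riemannian optimisation," arXiv:2010.00211.

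[9] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980.

[10] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[11] D. Baby and Y.-X. Wang, "Online forecasting of total-variation-bounded sequences," in *Proc. NeurIPS*, 2019.

[12] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[13] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[14] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, U.K.: Cambridge Univ. Press, 1989.

[15] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

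[16] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, 1998.

[17] A. E. Litvak, V. D. Milman, A. Pajor, and N. Tomczak-Jaegermann, "Entropy extension," *Funct. Anal. Appl.*, vol. 40, 2006.

[18] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *Proc. COLT*, 2013.

[19] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

[20] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proc. COLT*, 2014.

[21] Z. Zhang, A. Cutkosky, and I. C. Paschalidis, "Unconstrained dynamic regret via sparse coding," in *Proc. NeurIPS*, 2023.

[22] M. S. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Math. USSR-Sb.*, vol. 2, 1967.

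[23] C. Schütt, "Entropy numbers of diagonal operators between symmetric Banach spaces," *J. Approx. Theory*, vol. 40, pp. 121–128, 1984.

[24] S. Artstein-Avidan, A. Giannopoulos, and V. D. Milman, *Asymptotic Geometric Analysis, Part I*. Providence, RI: Amer. Math. Soc., 2015.
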